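# Dissipation from one Gaussian time series in overdamped Markov systems: a sharp spectral bound and a pitfall of linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary scalar Gaussian signal has the same statistics as its time reverse, which suggests that it reveals little about the dissipation of its source. We consider all stationary Markov systems, linear or not and of any dimension, whose variables are even under time reversal. If such a system emits a Gaussian signal with integrable covariance and power spectrum $S$, we prove that its entropy production rate is at least $\pi^{-1}\int_0^\infty \mathrm{dist}(\alpha(\omega),[0,2])^2\,d\omega$, where $\alpha=-d\ln S/d\ln\omega$. The constant is optimal: for finitely many spectral lines of fixed power and vanishing widths, the bound is asymptotically equal to the least dissipation of any such system. We then study one line of frequency $\omega_0$, half-width $\gamma\to0$ and relative height $\eta$ on a Lorentzian background. Up to universal factors, its least dissipation is $\min(1,\eta)\,\omega_0^2/\gamma$. Every finite-dimensional linear Langevin model of the same signal dissipates at least $2\omega_0^2/\gamma$. Hence, even for exactly Gaussian data, all linear models can overestimate the dissipation by an arbitrarily large factor.

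## I. Introduction

Experiments on small systems often record a single observable, while entropy production is a property of the whole phase space. The usual link between the two is the time asymmetry of the record, which bounds the entropy production from below.

Lucente, Baldassarri, Puglisi, Vulpiani and Viale [1] stressed that this link fails in a very common situation. A stationary scalar Gaussian process is always reversible [2]. Its bridges, excursions and conditional averages are symmetric, however far the source is from equilibrium. The authors exhibited equilibrium and non-equilibrium systems with identical signals, and proposed combining records taken at different temperatures. They also noted that oscillating correlations rule out overdamped linear equilibrium models.

This leaves a quantitative question. Given one Gaussian record, with no response experiment and no model of the hidden variables, how much dissipation can be certified? The best possible answer is the least entropy production $\Sigma$ among all Markov systems that emit the signal. Nonlinear systems must be included, since a Gaussian output does not imply a linear source.

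Throughout, all variables are even under time reversal, as in overdamped Langevin equations and ordinary master equations. This restriction is necessary, because an inertial oscillator at equilibrium can have an arbitrarily sharp resonance. Within this class we prove three results.

1. For a Gaussian signal with integrable covariance, $\Sigma$ is bounded below by an explicit integral of the log–log slope of the spectrum (Theorem 1). This follows from an uncertainty relation that also covers non-Gaussian signals with a finite fourth moment (Theorem 2).
2. For finitely many narrow lines of fixed power, the bound determines $\Sigma$ asymptotically, constant included (Theorem 3).
3. For one narrow line of any fixed height on a Lorentzian background, we determine $\Sigma$ up to universal factors. When the line is weak, $\Sigma$ lies far below the dissipation of every finite-dimensional linear model (Theorem 4).

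Section II fixes the setting and gives two examples. Section III presents the spectral bound, Section IV treats weak lines, and Section V concludes. Appendix A proves the general estimates. Appendices B and C prove the lower and upper bounds for a weak line.

### A. Earlier approaches in brief

Bounds based on path asymmetry, reviewed in [3], and on the asymmetry of correlations [4] vanish for a scalar Gaussian signal. The usual remedies need a second channel [5], a response function [6] or an observable current [7].

The closest result is due to Dechant [8]. He bounds the entropy production by the excess of $\omega^2S(\omega)$ over its high-frequency limit, divided by the squared range of the observable. That bound uses one frequency, and a Gaussian observable must first be truncated. Theorem 1 needs no truncation, adds up the contributions of all frequencies, and has the optimal constant. Lemma 2 below is a two-observable variant of Dechant's inequality and follows his argument.

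The scale $\omega_0^2/\gamma$ appears in the dissipation–coherence conjecture of Oberreiter, Seifert and Barato [9]. Versions are known for weak-noise limit cycles [10] and, with a factor depending on a hidden eigenvector, for jump processes [11]. For linear systems, Sekizawa, Ito and Oizumi decompose the dissipation into oscillatory modes [12]. Our elementary bound for linear models belongs to this line of work.

Minimizing dissipation over hidden models has been studied for waiting-time statistics by Skinner and Dunkel [13]. Aznagulov [14] recently gave a bound of this kind that is uniform in the number of hidden states.

Our proofs borrow two further ideas. One is the Cramér–Rao approach to uncertainty relations [15,16]. The other is the representation of a pair interaction by random bonds [17], used in continuous time for the polaron [18].

## II. Two lessons from the Brownian gyrator

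A *system* is a stationary, jointly measurable Markov process $(X_t)_{t\in\mathbb R}$ on a standard Borel space, together with a real function $h$. Its *signal* is $Y_t=h(X_t)$, which we assume has mean zero and finite positive variance. We write
$$
C(t)=\mathbb E[Y_0Y_t],\qquad S(\omega)=\int_{\mathbb R}e^{-i\omega t}C(t)\,dt,\qquad \hat C(\lambda)=\int_0^\infty e^{-\lambda t}C(t)\,dt .
$$
Let $\Pi_\tau$ and $\Pi_\tau^\dagger$ be the laws of $(X_0,X_\tau)$ and $(X_\tau,X_0)$. The entropy production rate is
$$
\sigma=\sup_{\tau>0}\ \tau^{-1}D_{\rm KL}(\Pi_\tau\|\Pi_\tau^\dagger). \tag{1}
$$
By the chain rule, $T\sigma$ is the relative entropy between paths of duration $T$ and their reversals. Thus (1) is the usual definition [19]. It is additive over independent systems.

For a continuous covariance $C$ we define
$$
\Sigma[C]=\inf\{\sigma:\ \text{the signal is Gaussian with covariance } C\}.
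$$
We write $\Sigma_{\rm lin}[C]$ for the same infimum over stable linear equations $dx=-Ax\,dt+B\,dW$ of any finite dimension, with $h$ linear.

The Brownian gyrator is the two-dimensional linear system with $B=\mathrm{diag}(\sqrt{2T_1},\sqrt{2T_2})$. For $T_1,T_2>0$ its entropy production rate is [1]
$$
\sigma=\frac{(T_1A_{21}-T_2A_{12})^2}{T_1T_2\,\mathrm{Tr}A}. \tag{2}
$$

The first example is the isotropic gyrator, with $A_{11}=A_{22}=\gamma$, $A_{12}=-A_{21}=\omega_0$ and $T_1=T_2=a\gamma$. Either coordinate gives
$$
C(t)=a\,e^{-\gamma|t|}\cos\omega_0t,\qquad \sigma=2\omega_0^2/\gamma. \tag{3}
$$
The signal is reversible. Nevertheless, Theorem 3 shows that it certifies a fraction of $\sigma$ that tends to one as $\gamma\to0$.

For the second example we need to know which signals certify nothing. The answer is a stable form of the classical criterion for Gaussian reflection positivity [20].

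**Proposition 1.** *$\Sigma[C]=0$ if and only if*
$$
C(t)=\int_{[0,\infty)}e^{-\lambda|t|}\,\nu(d\lambda) \tag{4}
$$
*for a finite positive measure $\nu$. In that case a system with $\sigma=0$ emits the signal.*

The proof is in Appendix A. Now take the two-temperature gyrator of Fig. 1 of [1], with $A_{11}=A_{22}=1$, $A_{12}=A_{21}=1/2$, $T_1=10$ and $T_2=1$. The spectrum of its cold coordinate $x_2$ is proportional to
$$
\frac{\omega^2+7/2}{(\omega^2+1/4)(\omega^2+9/4)}=\frac{13/8}{\omega^2+1/4}-\frac{5/8}{\omega^2+9/4}.
$$
One weight is negative, so $\Sigma>0$, although the correlations do not oscillate. At high frequency this spectrum falls slightly faster than $\omega^{-2}$. We now turn such excess slopes into a quantitative bound.

## III. A "go" theorem for Gaussian signals

Define the local spectral exponent and its distance from the interval $[0,2]$:
$$
\alpha(\omega)=-\frac{d\ln S}{d\ln\omega},\qquad \delta(\omega)=\mathrm{dist}\big(\alpha(\omega),[0,2]\big).
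$$

**Theorem 1.** *Suppose a system with $\sigma<\infty$ emits a Gaussian signal with $C\in L^1(\mathbb R)$. Then $S$ is strictly positive and locally absolutely continuous on $(0,\infty)$, and*
$$
\sigma\ \ge\ \frac1\pi\int_0^\infty\delta(\omega)^2\,d\omega . \tag{5}
$$

The bound requires no calibration of the signal and no knowledge of temperatures or mobilities. It remains true if the integral is restricted to the measured band.

Two values of the spectrum already give a bound. For $0<\omega_1<\omega_2$, let $\Delta$ be the distance of $\ln[S(\omega_1)/S(\omega_2)]$ from $[0,2\ln(\omega_2/\omega_1)]$. Then $\Delta\le\int_{\omega_1}^{\omega_2}\delta\,d\omega/\omega$, and the Cauchy–Schwarz inequality gives
$$
\sigma\ge\frac{\omega_1\omega_2}{\pi(\omega_2-\omega_1)}\,\Delta^2 .
$$

The idea behind (5) is as follows. Speeding up the dynamics changes the spectrum at the rate $-(\omega S)'=(\alpha-1)S$. At each frequency, the reversible part of the dynamics accounts for a change of size at most $S$. The rest must come from the currents, and the sensitivity to the currents is limited by $\sigma$. The next theorem makes this precise without assuming Gaussian statistics.

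**Theorem 2.** *Consider a system with $\sigma<\infty$ and $\mathbb EY_0^4<\infty$. Let $w$ be a complex measure with compact support in $\{\mathrm{Re}\,\lambda>0\}$. Put*
$$
k(t)=\mathrm{Re}\int e^{-\lambda|t|}\,w(d\lambda),\qquad F_T=\iint_{0<s<t<T}k(t-s)\,Y_sY_t\,ds\,dt,
$$
*and suppose that $V=\liminf_{T\to\infty}\mathrm{Var}(F_T)/T$ is finite. Then*
$$
\Big|\mathrm{Re}\int(\lambda\hat C)'\,dw\Big|\ \le\ \int\mathrm{Re}\,\hat C\,d|w|+\sqrt{\sigma V/2}. \tag{6}
$$

Every quantity in (6) other than $\sigma$ is determined by the signal. The proof is in Appendix A.

*Proof of Theorem 1.* Take a real $\varphi\in C_c^\infty(0,\infty)$ and $\epsilon>0$. Let $w$ be the image of $\varphi(\omega)\,d\omega/\pi$ under $\omega\mapsto\epsilon+i\omega$. Wick's formula gives
$$
\mathrm{Var}F_T=\frac12\int_{[0,T]^4}k(t_1-t_2)\,C(t_2-t_3)\,k(t_3-t_4)\,C(t_4-t_1)\,d^4t .
$$
Both $k$ and $C$ are bounded and integrable. Hence $V=(2\pi)^{-1}\int_0^\infty\tilde k^2S^2\,d\omega$, where $\tilde k$ is the Fourier transform of $k$.

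As $\epsilon\to0$, we have $\tilde k\to\varphi$ in $L^2(0,\infty)$. Also $\hat C(\epsilon+i\omega)$ converges uniformly to $\hat C(i\omega)$, whose real part is $S/2$. Integrate by parts on the left of (6), pass to the limit, and multiply by $2\pi$:
$$
\Big|\int_0^\infty\omega S\,\varphi'\,d\omega\Big|\le\int_0^\infty|\varphi|S\,d\omega+\Big(\pi\sigma\int_0^\infty\varphi^2S^2\,d\omega\Big)^{1/2}. \tag{7}
$$
The function $S$ is continuous and bounded. For $\varphi$ supported in a fixed compact set, the right side is therefore at most a constant times $\|\varphi\|_2$. Thus the distribution $(\omega S)'$ belongs to $L^2_{\rm loc}(0,\infty)$. With left side $|\int\varphi\,(\omega S)'|$, inequality (7) extends to every compactly supported $\varphi\in L^2$.

On $\{S>0\}$ we have $(\omega S)'=(1-\alpha)S$ and $\delta=(|1-\alpha|-1)_+$. For a compact set $J\subset\{\omega>0:S>0\}$, choose $\varphi=\mathbf 1_J\,\mathrm{sgn}(1-\alpha)\,\delta/S$. This gives $\int_J\delta^2\le(\pi\sigma\int_J\delta^2)^{1/2}$. Exhausting the set where $S>0$, we obtain $\int_{\{\omega>0:\,S>0\}}\delta^2\le\pi\sigma$.

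Finally, $|\alpha|\le2+\delta$. So $\ln S$ stays bounded near any endpoint in $(0,\infty)$ of a component of $\{S>0\}$. By continuity of $S$, there is no such endpoint. Since $S\not\equiv0$, it is positive on all of $(0,\infty)$. ∎

### A. The bound at work for narrow lines

**Theorem 3.** *Fix distinct frequencies $\omega_1,\dots,\omega_n>0$ and constants $a_k,b_k>0$. Let $C_0$ be zero or an integrable covariance of the form (4). Put*
$$
C(t)=C_0(t)+\sum_{k=1}^na_k\,e^{-\gamma_k|t|}\cos\omega_kt,\qquad\gamma_k=\epsilon b_k .
$$
*As $\epsilon\to0$, both $\Sigma[C]$ and the right side of (5) are asymptotic to $\sum_k2\omega_k^2/\gamma_k$. In particular, the constant $1/\pi$ in (5) cannot be increased.*

*Proof.* Add the signals of $n$ independent gyrators (3) and of an independent equilibrium system for $C_0$. This gives $\Sigma[C]\le\sum_k2\omega_k^2/\gamma_k$.

For the converse, put $\omega=\omega_k+\gamma_kx$. Then $\gamma_kS\to a_k/(1+x^2)$ locally uniformly, together with its $x$-derivative. Therefore $\gamma_k\delta\to2\omega_k|x|/(1+x^2)$. We use the identity
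$$
\frac1\pi\int_{\mathbb R}\frac{4x^2\,dx}{(x^2+a^2)(x^2+b^2)}=\frac4{a+b}\qquad(a,b>0). \tag{8}
$$
By Fatou's lemma, a small fixed neighbourhood of $\omega_k$ contributes at least $(2-o(1))\,\omega_k^2/\gamma_k$ to (5). Summing over $k$ completes the proof. ∎

## IV. A pitfall of linear models: the cost of a weak line

The cost (3) does not depend on the amplitude $a$. A linear model pays the full price for a line however faint it is. To see whether this price is necessary, consider a line on the Lorentzian background of a trapped Brownian particle:
$$
C(t)=e^{-\Lambda|t|}+\eta\gamma S_*\,e^{-\gamma|t|}\cos\omega_0t,\qquad S_*=\frac{2\Lambda}{\Lambda^2+\omega_0^2}. \tag{9}
$$
Here $S_*$ is the background level at $\omega_0$, and $\eta$ is the relative height of the line. Indeed, with $q=\sqrt{1+\eta}$,
$$
\frac{S(\omega_0+\gamma x)}{S_*}=1+\frac{\eta}{1+x^2}+O(\gamma)=\frac{x^2+q^2}{x^2+1}+O(\gamma). \tag{10}
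$$
On any fixed disc in the complex $x$-plane, the remainder is analytic and uniformly $O(\gamma)$ as $\gamma\to0$.

**Theorem 4.** *Let $C$ be given by (9), with $\Lambda,\omega_0,\eta>0$ fixed.*

*(a) For every $\gamma>0$, $\ \Sigma_{\rm lin}[C]=2\omega_0^2/\gamma$.*

*(b) Over all systems,*
$$
\max\Big\{\frac{\eta}{4e(2+\eta)},\ \frac{2(q-1)^2}{q(q+1)}\Big\}\le\liminf_{\gamma\to0}\frac{\gamma\,\Sigma[C]}{\omega_0^2}\le\limsup_{\gamma\to0}\frac{\gamma\,\Sigma[C]}{\omega_0^2}\le\min\Big\{2,\ \frac{72\,\eta}{q}\Big\}.
$$
*In particular, both limits lie between $\min(1,\eta)/33$ and $72\min(1,\eta)$. Both tend to $2$ as $\eta\to\infty$.*

It follows that $\limsup_{\gamma\to0}\Sigma/\Sigma_{\rm lin}\le36\eta$, which is arbitrarily small for weak lines. The cheaper nonlinear system emits exactly the same Gaussian process as the linear ones, so no statistical test on the signal can exclude it.

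This system is a dilute gas of short-lived oscillators. Each is driven by the signal, lives for a time of order $1/\gamma$, and dissipates at a rate of order $\omega_0^2/\gamma$. On average at most about $2\eta$ of them are alive, so for small $\eta$ there is usually none. Their Poisson statistics exponentiates a quadratic weight, and this makes an exactly Gaussian signal compatible with the Markov property.

Part (a), which implies the upper bound $2$, and the lower bounds in (b) are proved in Appendix B. The gas is constructed in Appendix C.

## V. Conclusions

For Markov systems with even variables, a reversible Gaussian record can certify a large entropy production. It certifies none exactly when its covariance is a positive mixture of exponentials. For finitely many narrow lines of fixed power, the slope of the spectrum gives the asymptotically best possible certificate.

Fitting a linear model is not a safe substitute for such a bound. Even the least dissipative linear model can exceed the true entropy production by an arbitrary factor.

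We have not found a formula for $\Sigma$ for every spectrum. For a weak line, the slope estimate is of order $\eta^2$, and the correct order $\eta$ needs the separate argument of Appendix B. The exact dependence on $\eta$ in Theorem 4 remains open. Our gas has an unbounded number of particles, and we do not know whether a diffusion of fixed finite dimension can achieve the same saving.

## Appendix A: Entropy production and quadratic observables

### 1. One time step

Let $\mu$ be the law of $X_0$, and let $\langle f,g\rangle=\int fg\,d\mu$ be the bilinear pairing. Put
$$
P_tg(X_0)=\mathbb E[g(X_t)|X_0],\qquad P_t^\dagger g(X_0)=\mathbb E[g(X_{-t})|X_0].
$$
These are mutually adjoint semigroups of contractions on every $L^p(\mu)$. Measurability and stationarity make them strongly continuous on $L^2(\mu)$. Their generators there are $L$ and $L^\dagger$.

Fix $\tau>0$ and put $\bar\Pi=(\Pi_\tau+\Pi_\tau^\dagger)/2$. For a pair of states $(x,x')$ write $\Delta g=g(x')-g(x)$. Define
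$$
\mathcal E_\tau(g)=\tfrac12\int|\Delta g|^2\,d\bar\Pi=\mathrm{Re}\langle\bar g,\,g-P_\tau g\rangle=\mathrm{Re}\langle\bar g,\,g-P^\dagger_\tau g\rangle .
$$
For $g$ in the domain of $L$, we have $\mathcal E_\tau(g)/\tau\to\mathcal E(g):=-\mathrm{Re}\langle\bar g,Lg\rangle$ as $\tau\to0$. The same holds with $L^\dagger$ in place of $L$.

Write $\Pi_\tau=(1+u)\bar\Pi$, where $u$ is antisymmetric and $|u|\le1$. Then
$$
D_{\rm KL}(\Pi_\tau\|\Pi_\tau^\dagger)=\int u\ln\frac{1+u}{1-u}\,d\bar\Pi\ge2\int u^2\,d\bar\Pi .
$$
Consequently
$$
\int u^2\,d\Pi_\tau=\int u^2\,d\bar\Pi\le\sigma\tau/2. \tag{A1}
$$

The measure $m=(1-u^2)\bar\Pi$ is symmetric. It satisfies $0\le m\le\bar\Pi$ and $u\,\Pi_\tau=\Pi_\tau-m$. Both its marginals equal $(1-r)\mu$ for a function $r$ with $0\le r\le1$ and $\int r\,d\mu=\int u^2d\bar\Pi$. Therefore
$$
\mathbb E[u(X_0,X_\tau)|X_0]=r(X_0),\qquad\mathbb E[u(X_0,X_\tau)|X_\tau]=r(X_\tau),\qquad\|r\|_2^2\le\sigma\tau/2. \tag{A2}
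$$

**Lemma 1.** *Let $\xi=u(X_0,X_\tau)-r(X_0)$. For complex $f,g\in L^2(\mu)$,*
$$
\mathbb E[f(X_0)\,\xi\,g(X_\tau)]=\langle f,P_\tau g-g\rangle+\mathcal D(f,g)+\langle rf,\,g-P_\tau g\rangle,
$$
*where $\mathcal D(f,g)=\frac12\int\Delta f\,\Delta g\,dm$ satisfies $|\mathcal D(f,g)|^2\le\mathcal E_\tau(f)\,\mathcal E_\tau(g)$.*

*Proof.* The left side equals $\langle f,P_\tau g\rangle-\int f(x)g(x')\,dm-\langle rf,P_\tau g\rangle$. By symmetry of $m$, the middle integral equals $\langle(1-r)f,g\rangle-\mathcal D(f,g)$. The bound follows from the Cauchy–Schwarz inequality and $m\le\bar\Pi$. ∎

### 2. Proof of Theorem 2

Fix $T$, and put $\tau=T/n$ and $t_j=j\tau$. Define
$$
r_j=r(X_{t_j}),\qquad\xi_j=u(X_{t_j},X_{t_{j+1}})-r_j,\qquad M=\sum_{j=0}^{n-1}\xi_j .
$$
By (A1) and (A2), the $\xi_j$ are martingale increments with $\mathbb E\xi_j^2\le\sigma\tau/2$. Hence
$$
|\mathbb E[F_TM]|\le\sqrt{\sigma T\,\mathrm{Var}(F_T)/2}. \tag{A3}
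$$

We now compute the left side. For $\lambda$ in the support of $w$, put
$$
G_j=\iint_{t_j<s<t<T}e^{-\lambda(t-s)}Y_sY_t\,ds\,dt,
$$
so that $F_T=\mathrm{Re}\int G_0\,dw$. Also put
$$
f_t=\int_0^te^{-\lambda a}P_a^\dagger h\,da,\qquad g_t=\int_0^te^{-\lambda a}P_ah\,da .
$$
All error terms below are for $\tau\to0$ at fixed $T$, uniformly in $j$ and $\lambda$. To evaluate $\mathbb E[G_0\xi_j]$, split the domain of integration into four parts.

* The part $t<t_j$ contributes zero, because $\xi_j$ is a martingale increment.
* The part where $s$ or $t$ lies in $[t_j,t_{j+1}]$ has $L^2$ norm $O(\tau)$, since $h\in L^4$. It contributes $O(\tau^{3/2})$.
* The part $s>t_{j+1}$ is $G_{j+1}$. By (A2) and the Markov property it contributes
$$
\mathbb E[(r_{j+1}-r_j)G_{j+1}]=\mathbb E[r_{j+1}G_{j+1}]-\mathbb E[r_jG_j]+O(\tau^{3/2}).
$$
The sum over $j$ telescopes and is $O(\tau^{1/2})$.
* The part $s<t_j$, $t>t_{j+1}$ contributes $e^{-\lambda\tau}\,\mathbb E[f_{t_j}(X_0)\,\xi_0\,g_{T-t_{j+1}}(X_\tau)]$, again by the Markov property.

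Apply Lemma 1 to the last contribution. We have
$$
Lg_t=\lambda g_t-h+e^{-\lambda t}P_th,
$$
which is bounded in $L^4$ and continuous in $(t,\lambda)$ in $L^2$. The same holds for $L^\dagger f_t$. The third term of the lemma is thus at most $\|r\|_2\|f\|_4\|g-P_\tau g\|_4=O(\tau^{3/2})$.

By compactness, $(P_\tau g_t-g_t)/\tau\to Lg_t$ in $L^2$ uniformly in $t\le T$ and $\lambda$, and likewise for $f_t$. Summing over $j$, we obtain
$$
\Big|\mathbb E[G_0M]-\int_0^T\langle f_t,Lg_{T-t}\rangle\,dt\Big|\le\int_0^T\sqrt{\mathcal E(f_t)\,\mathcal E(g_{T-t})}\,dt+o(1).
$$
Integrate against $w$, use (A3), and let $\tau\to0$:
$$
\Big|\mathrm{Re}\!\int\! dw\!\int_0^T\!\langle f_t,Lg_{T-t}\rangle\,dt\Big|\le\int\! d|w|\!\int_0^T\!\sqrt{\mathcal E(f_t)\mathcal E(g_{T-t})}\,dt+\sqrt{\sigma T\,\mathrm{Var}(F_T)/2}. \tag{A4}
$$

As $t\to\infty$, we have $g_t\to g=(\lambda-L)^{-1}h$ and $Lg_t\to\lambda g-h$, uniformly in $\lambda$. Likewise $f_t\to f=(\lambda-L^\dagger)^{-1}h$ and $L^\dagger f_t\to\lambda f-h$. Since $\hat C=\langle h,g\rangle=\langle f,h\rangle$ and $\hat C'=-\langle f,g\rangle$, we find
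$$
\langle f,Lg\rangle=-(\lambda\hat C)',\qquad\mathcal E(g)=\mathrm{Re}\,\hat C-(\mathrm{Re}\,\lambda)\|g\|_2^2\le\mathrm{Re}\,\hat C .
$$
In the same way $\mathcal E(f)\le\mathrm{Re}\,\hat C$. Divide (A4) by $T$ and let $T\to\infty$ along a sequence that attains $V$. This gives (6). ∎

### 3. Proof of Proposition 1

Given (4), take a centred Gaussian family $X_t(\phi)$, indexed by real $\phi\in L^2(\nu)$, with
$$
\mathbb E[X_s(\phi)X_t(\phi')]=\int\phi\,\phi'\,e^{-\lambda|t-s|}\,d\nu .
$$
Its coordinates in an orthonormal basis form a reversible stationary Markov process. This process is continuous in probability, so it has a measurable version. The signal $X_t(1)$ has covariance $C$.

Conversely, suppose $\Sigma[C]=0$. In any system that emits the signal, Hölder's inequality and (A1) give
$$
|\langle\phi,(P_\tau-P_\tau^\dagger)h\rangle|=2\Big|\int\phi(x)h(x')\,u\,d\bar\Pi\Big|\le2\|\phi\|_2\|h\|_4\,(\sigma\tau/2)^{1/4}.
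$$
Here $\|h\|_4^4=3C(0)^2$ does not depend on the system. For real $c_j$ and times $s_j\ge0$, put $\phi_+=\sum c_jP_{s_j}h$ and $\phi_-=\sum c_jP^\dagger_{s_j}h$. Then
$$
\sum_{i,j}c_ic_j\,C(s_i+s_j)=\langle\phi_-,\phi_+\rangle\ge-\tfrac14\|\phi_+-\phi_-\|_2^2 .
$$
The right side tends to zero along systems with $\sigma\to0$. So the kernel $C(s+t)$ is positive semidefinite. By the Bernstein–Widder theorem [21], a bounded continuous function on $[0,\infty)$ with this property has the form (4). ∎

## Appendix B: Lower bounds for one line

### 1. Linear models

An Ornstein–Uhlenbeck process plus an independent gyrator (3) gives $\Sigma_{\rm lin}\le2\omega_0^2/\gamma$.

Conversely, take any linear model of (9). Restrict it to the support of its stationary law, so that the stationary covariance is nonsingular. By (9), the drift matrix has the eigenvalues $\gamma\pm i\omega_0$. The real and imaginary parts of a corresponding left eigenvector define an autonomous two-dimensional linear system. By data processing, its entropy production is at most that of the full model.

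After a rotation, the noise of this smaller system is diagonal. Its drift matrix satisfies $\mathrm{Tr}A=2\gamma$ and
$$
-A_{12}A_{21}=\omega_0^2+(A_{11}-A_{22})^2/4\ge\omega_0^2 .
$$
If $T_1T_2>0$, then (2) gives $\sigma\ge-4A_{12}A_{21}/\mathrm{Tr}A\ge2\omega_0^2/\gamma$.

If instead $T_2=0$, say, forward paths satisfy $\dot x_2=-(Ax)_2$ and reversed paths satisfy $\dot x_2=+(Ax)_2$. Since $(Ax)_2\ne0$ almost surely, the two path laws are mutually singular and $\sigma=\infty$. This proves part (a).

### 2. The slope bound

By (10), at $\omega=\omega_0+\gamma x$ we have
$$
\gamma\,\delta\to\omega_0\Big|\frac{2x}{x^2+1}-\frac{2x}{x^2+q^2}\Big| .
$$
Theorem 1, Fatou's lemma and (8) give
$$
\liminf_{\gamma\to0}\frac{\gamma\Sigma}{\omega_0^2}\ge2+\frac2q-\frac8{1+q}=\frac{2(q-1)^2}{q(q+1)} .
$$

### 3. A bound linear in the height

**Lemma 2.** *Consider a system with $\sigma<\infty$. Let $f$ and $g$ be real functions in the domains of $L^\dagger$ and $L$ respectively, with $|f|,|g|\le1$. Put $R(t)=\langle f,P_tg\rangle$. For $\mathrm{Re}\,\lambda>0$,*
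$$
|\lambda^2\hat R(\lambda)-\lambda R(0)-R'(0)|\le\big(\sqrt\sigma+\sqrt{\mathcal E(f)}\big)\big(\sqrt\sigma+\sqrt{\mathcal E(g)}\big).
$$

*Proof.* The signed measure $u\bar\Pi$ is antisymmetric and has zero marginals. Hence
$$
\langle\phi,P_\tau g-g\rangle=-\tfrac12\int\Delta\phi\,\Delta g\,d\bar\Pi-\tfrac12\int\Delta\phi\,\big(g(x)+g(x')\big)\,u\,d\bar\Pi .
$$
For $\phi$ in the domain of $L$, apply the Cauchy–Schwarz inequality and (A1), divide by $\tau$, and let $\tau\to0$. This gives
$$
|\langle\phi,Lg\rangle|\le\sqrt{\mathcal E(\phi)}\,\big(\sqrt{\mathcal E(g)}+\sqrt\sigma\big).
$$
The same argument bounds $|\langle\phi,L^\dagger f\rangle|$, with $f$ in place of $g$.

Take $\phi=(\lambda-L)^{-1}Lg$. Then $\mathcal E(\phi)\le|\langle\bar\phi,Lg\rangle|$, so $\sqrt{\mathcal E(\phi)}\le\sqrt{\mathcal E(g)}+\sqrt\sigma$. Finally, $\langle L^\dagger f,\phi\rangle=\lambda^2\hat R-\lambda R(0)-R'(0)$. ∎

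We apply the lemma to bounded functions of the filtered past and future. In any system emitting (9), put
$$
\zeta_t^\pm=\int_0^\infty p(s)\,Y_{t\pm s}\,ds,\qquad p(s)=Ne^{-\gamma s}\cos\omega_0s,
$$
where $N$ makes both variances equal to one. By (10) and the uniform boundedness of $S$,
$$
1=\int|\hat p(i\omega)|^2S\,\frac{d\omega}{2\pi}=(1+o(1))\,\frac{N^2S_*(2+\eta)}{8\gamma}.
$$
Since $\hat p(\Lambda)=O(N)$ and $\hat p(\gamma-i\omega_0)=N(1/(4\gamma)+O(1))$, we have, uniformly in $t\ge0$,
$$
\begin{aligned}
\chi(t):=\mathbb E[\zeta_0^-\zeta_t^+]&=\hat p(\Lambda)^2e^{-\Lambda t}+\eta\gamma S_*\,\mathrm{Re}\big[\hat p(\gamma-i\omega_0)^2e^{(i\omega_0-\gamma)t}\big]\\
&=e^{-\gamma t}\Big(\frac{\eta}{2(2+\eta)}\cos\omega_0t+o(1)\Big).
\end{aligned}
$$

Let $f(X_0)=\mathbb E[\sin\zeta_0^-|X_0]$ and $g(X_0)=\mathbb E[\sin\zeta_0^+|X_0]$. The Markov property and the Gaussian law of the signal give
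$$
R(t)=\mathbb E[\sin\zeta_0^-\sin\zeta_t^+]=e^{-1}\sinh\chi(t).
$$
For $x\ge0$ we have $\cos\theta\,\sinh(x\cos\theta)\ge x\cos^2\theta$. Therefore
$$
\gamma\,\mathrm{Re}\,\hat R(i\omega_0)\ge\frac{\eta}{4e(2+\eta)}-o(1). \tag{B1}
$$

The process $\zeta^+$ is differentiable in $L^2$, with $\dot\zeta_0^+=-NY_0-\int_0^\infty p'(s)Y_s\,ds$. This derivative has norm $O(1)$, since $S$ and $\|p'\|_2$ are bounded uniformly in $\gamma$. Hence $g$ lies in the domain of $L$ and $\|Lg\|_2\le\|\dot\zeta_0^+\|_2=O(1)$. The same holds for $f$ and $L^\dagger$.

It follows that $R(0)$, $R'(0)$, $\mathcal E(f)$ and $\mathcal E(g)$ are $O(1)$, uniformly over all systems. Letting $\lambda\to i\omega_0$ in Lemma 2 gives
$$
\omega_0^2\,|\hat R(i\omega_0)|\le(\sqrt\sigma+O(1))^2+O(1).
$$
Together with (B1), this proves the remaining lower bound in (b).

## Appendix C: A gas of oscillators with a Gaussian signal

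Throughout this appendix $\gamma\to0$, with $\Lambda,\omega_0,\eta$ fixed.

### 1. The inverse spectrum

The spectrum of (9) is an even real rational function, with numerator of degree four and denominator of degree six. By (10) and Rouché's theorem, its four zeros are $\pm\Omega\pm i\kappa$, where
$$
\Omega=\omega_0+O(\gamma^2),\qquad\kappa=q\gamma\,(1+O(\gamma)),\qquad S'(\Omega+i\kappa)=-\frac{2iqS_*}{\eta\gamma}\,(1+O(\gamma)).
$$
Partial fractions give $1/S=c_2\omega^2+c_0-\tilde K(\omega)$, where $\tilde K$ is the Fourier transform of an even kernel $K$. By residues, for $t>0$,
$$
K(t)=2\,\mathrm{Re}\,\frac{-i\,e^{(i\Omega-\kappa)t}}{S'(\Omega+i\kappa)}=K_0\,e^{-\kappa t}\,(\cos\Omega t+\vartheta\kappa\sin\Omega t), \tag{C1}
$$
where $\vartheta=O(1)$ is real and $K_0=\eta\gamma\,(1+O(\gamma))/(qS_*)>0$.

Let $\mathbb P$ be the Gaussian law with covariance (9), on continuous paths. Since $1/S$ is comparable to $1+\omega^2$, its Cameron–Martin space is $H^1(\mathbb R)$, with squared norm
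$$
\|y\|^2=\int(c_2\dot y^2+c_0y^2)\,dt-\iint_{\mathbb R^2}K(t-s)\,y_sy_t\,ds\,dt. \tag{C2}
$$

### 2. The system

Put $\rho=K_0\kappa^2/2$ and $D=q^2S_*/4$. A *particle* consists of a birth time $a$, a death time $b>a$, and a continuous path $z:[a,b]\to\mathbb C$. For a continuous real path $y$, let $Q_{a,b}^y$ be the law of the solution of
$$
dz=(i\Omega z+y_t)\,dt+\sqrt{2D}\,dB, \tag{C3}
$$
started at time $a$ from the density $\pi^{-1}e^{-|z|^2}$. The real and imaginary parts of $B$ are independent standard Brownian motions.

Define a measure on particles by
$$
\mathcal N_y=\rho\,e^{-\kappa(b-a)}\,\psi_b\;da\,db\,Q_{a,b}^y(dz),\qquad\psi_t=|z_t+i\vartheta y_t|^2 .
$$
Draw $Y$ from $\mathbb P$. Given $Y$, draw a Poisson family of particles with intensity $\mathcal N_Y$. The state $X_t$ consists of $Y_t$ and the unordered positions $z_t$ of the particles alive at time $t$.

The mean number of particles meeting a bounded time interval is finite. So $X$ is a measurable process on a standard Borel space. It is stationary, and its signal $Y$ has exactly the required law.

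### 3. The Markov property

By stationarity it suffices to check the Markov property at time $0$. Let $\mathcal N_y^0$ be the restriction of $\mathcal N_y$ to $a<0<b$. Solving (C3), we find that its mass is
$$
W(y)=\rho\iint_{a<0<b}e^{-\kappa(b-a)}\Big\{\Big|\int_a^be^{i\Omega(b-s)}y_s\,ds+i\vartheta y_b\Big|^2+1+4D(b-a)\Big\}\,da\,db .
$$
Inside the braces, the terms that couple negative to positive times are
$$
2\int_a^0\!ds\int_0^b\!dt\,\cos\Omega(t-s)\,y_sy_t+2\vartheta\,y_b\int_a^0\sin\Omega(b-s)\,y_s\,ds .
$$
After integration over $a$ and $b$, their contribution to $W$ is
$$
\rho\iint_{s<0<t}e^{-\kappa(t-s)}\Big[\frac{2}{\kappa^2}\cos\Omega(t-s)+\frac{2\vartheta}{\kappa}\sin\Omega(t-s)\Big]y_sy_t\,ds\,dt=\iint_{s<0<t}K(t-s)\,y_sy_t\,ds\,dt. \tag{C4}
$$

The function $W(y)-W(0)$ is a nonnegative quadratic form with finite $\mathbb P$-mean. Hence the probability measure $\mathbb P'\propto e^{-W}\mathbb P$ is centred Gaussian, with Cameron–Martin form $\|y\|^2+2(W(y)-W(0))$.

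By (C2) and (C4), the coupling between negative and positive times cancels in this form. The subspaces of $H^1$ consisting of functions that vanish on $[0,\infty)$ and on $(-\infty,0]$ are therefore orthogonal. Their sum is $\{y_0=0\}$, which has codimension one. Expanding in an orthonormal basis adapted to this splitting shows that, under $\mathbb P'$, the past and future of $y$ are independent given $y_0$.

Now consider the event that $n$ particles are alive at time $0$, and list them in random order. On this event, the joint law of $Y$ and these particles is
$$
e^{-W(y)}\,\mathbb P(dy)\ \frac1{n!}\,(\mathcal N_y^0)^{\otimes n}.
$$
The first factor is proportional to $\mathbb P'$. Each copy of $\mathcal N_y^0$ also splits, by the Markov property of (C3) and the identity $e^{-\kappa(b-a)}=e^{\kappa a}e^{-\kappa b}$. It is the product of

* a measure on $(a,z|_{[a,0]})$ that depends only on the past of $y$, and
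* a kernel for $(b,z|_{[0,b]})$ that depends only on $z_0$ and the future of $y$.

The particles that die before time $0$ are drawn using only the past of $y$. Those born after time $0$ are drawn using only its future.

Thus the conditional law of the whole future, given the whole past, depends only on $Y_0$ and the current positions. Once the labels are forgotten, it is symmetric in these positions. So $X$ is Markov.

### 4. Entropy production

The path of $X$ on $[0,T]$ is a function of $Y$ and of the particles whose lives meet $[0,T]$. Restrict all intensities to these particles, and reflect time about $T/2$.

The reflected signal again has law $\mathbb P$. Given that it equals $y$, the reflected particles form a Poisson family. Its intensity $\mathcal N_y^\dagger$ is obtained by running (C3) from $b$ to $a$ and using the weight $\psi_a$.

Data processing and the formula for the relative entropy of Poisson processes give
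$$
T\sigma\le\mathbb E\Big[\int\ln\frac{d\mathcal N_Y}{d\mathcal N_Y^\dagger}\,d\mathcal N_Y-|\mathcal N_Y|+|\mathcal N_Y^\dagger|\Big].
$$
The two total masses have the same mean. A particle of lifetime $\ell$ meets $[0,T]$ when its birth time lies in an interval of length $T+\ell$. Dividing by $T$ and letting $T\to\infty$, we get
$$
\sigma\le\rho\int_0^\infty e^{-\kappa\ell}\,\|\psi_\ell\|_2\,\|\mathcal A_\ell\|_2\,d\ell. \tag{C5}
$$
Here $\mathcal A_\ell=\ln(d\mathcal N_Y/d\mathcal N^\dagger_Y)$ for a particle living on $[0,\ell]$. The norms refer to the unweighted Gaussian law $\mathbb P(dy)\,Q_{0,\ell}^y(dz)$.

To compute $\mathcal A_\ell$, put $\beta_t=i\Omega z_t+y_t$ and use the real inner product on $\mathbb C$. As reference measure take the motion $\sqrt{2D}\,B$ started from Lebesgue measure, which is reversible. By Girsanov's formula, $Q^y_{0,\ell}$ has density
$$
\pi^{-1}\exp\Big(-|z_0|^2+\frac1{2D}\int\beta\cdot dz-\frac1{4D}\int|\beta|^2dt\Big).
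$$
The drift has zero divergence, so reflection simply changes the sign of the stochastic integral. Therefore
$$
\mathcal A_\ell=\ln\frac{\psi_\ell}{\psi_0}+|z_\ell|^2-|z_0|^2+\frac1D\int_0^\ell|\beta_t|^2\,dt+\sqrt{\frac2D}\int_0^\ell\beta_t\cdot dB_t .
$$

It remains to estimate the norms. We have
$$
\mathbb E|z_t|^2=1+4Dt+\mathbb E\Big|\int_0^te^{-i\Omega s}Y_s\,ds\Big|^2 .
$$
In the last term, the background in (9) contributes $(1+o(1))S_*t+O(1)$. The line contributes at most $t$ times the maximum of its spectrum, that is, at most $(1+o(1))\eta S_*t$. Since $4D=(1+\eta)S_*$,
$$
\mathbb E|z_t|^2\le(1+o(1))\,8Dt+O(1),
$$
uniformly in $t$.

A centred Gaussian vector $\zeta$ satisfies $\big\||\zeta|^2\big\|_2\le\sqrt3\,\mathbb E|\zeta|^2$. Given $Y$, both $z_0$ and $z_\ell$ have densities bounded by $1/\pi$. So the negative parts of $\ln\psi_0$ and $\ln\psi_\ell$ are bounded in $L^2$, while their positive parts are at most $\psi_0$ and $\psi_\ell$. The Itô integral has norm $O(1+\ell)$. Altogether,
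$$
\|\psi_\ell\|_2\le(1+o(1))\,8\sqrt3\,D\ell+O(1+\ell^{1/2}),
$$
$$
\|\mathcal A_\ell\|_2\le(1+o(1))\,4\sqrt3\,\omega_0^2\ell^2+O(1+\ell^{3/2}).
$$
These bounds also justify the limit leading to (C5). Inserting them there gives
$$
\sigma\le(1+o(1))\,\frac{576\,\rho D\omega_0^2}{\kappa^4}=(1+o(1))\,\frac{288\,K_0D\omega_0^2}{\kappa^2}=(1+o(1))\,\frac{72\,\eta}{q}\,\frac{\omega_0^2}{\gamma}.
$$
This completes the proof of Theorem 4. ∎

The same variance bound gives the mean number of living particles quoted in Section IV:
$$
\mathbb EW(Y)=\rho\int_0^\infty\ell\,e^{-\kappa\ell}\,\mathbb E\psi_\ell\,d\ell\le2\eta+o(1).
$$
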